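# A CRITICAL BIAS-TO-NOISE RATIO FOR SHARP UNIFORM BOUNDS IN THE KERNEL ESTIMATION OF HÖLDER DENSITIES

Claude

*Autonomous unpublished manuscript*

Deheuvels [9] showed that one bootstrap consistently estimates the sup-norm distance between a kernel density estimator and its mean. The resulting band is sharp for the density itself when the bias is negligible. We determine, up to constants, how far any statistic can relax this restriction. The densities lie in a Hölder ball of order $\beta$ on a rectangle of $\mathbb R^p$, where they are bounded above and away from zero. The bandwidths decay polynomially, and the ratio of the bias bound to the smallest noise level in the class has a finite limit $\tau$.

For $\tau\le\min(1,\beta/p)/100$, we construct a statistic which estimates the realized sup-norm error, bias included, within a factor $1+O_{\mathbb P}(\log\log n/\log n)$, uniformly over the class. This range contains bandwidths of the optimal order, at which the sup-norm of the bias cannot be estimated. For $\tau>C\beta/p$, we prove that no statistic is uniformly consistent. For the usual kernels and $\beta\le2$, the constant $C$ depends on neither $\beta$ nor $p$, so that the critical ratio has the exact order $\beta/p$.

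*Keywords:* density estimation, certainty bands, bias, loss estimation, bootstrap, minimax lower bounds, moment matching

*Classification:* 62G07, 62G09, 62G15, 62G20, 62C20

## 1. KERNEL DENSITY ESTIMATORS AND THEIR TOTAL ERROR

Let $X_1,X_2,\ldots$ be independent random vectors of $\mathbb R^p$ with common density $f$. Fix two nondegenerate compact rectangles $\mathbf I$ and $\mathbf J$, with $\mathbf I$ in the interior of $\mathbf J$. We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set, and $\mathbb B$ for the unit ball. Given a kernel $K$, set $K_g(t)=g^{-1}K(t/g^{1/p})$. Thus bandwidths are volumes, as in [9]. With $h=h_n$, the kernel estimator and its bias are

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad b(x)=b(x;h),\quad\text{where}\quad b(x;g)=(K_g*f)(x)-f(x).\tag{1}$$

We distinguish the random deviation from the total error,

$$\mathcal D_n=\sup_{\mathbf I}|f_n-\mathbb Ef_n|,\qquad \mathcal T_n=\sup_{\mathbf I}|f_n-f|,\tag{2}$$

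and we put

$$L=\log(1/h),\qquad \sigma^2(x)=\frac{f(x)\|K\|_2^2}{nh},\qquad \bar d_n=\sqrt{2L}\,\sup_{\mathbf I}\sigma .\tag{3}$$

Let $\mathcal D_n^*$ be the sup-norm distance between $f_n$ and one bootstrap replicate of $f_n$. Suppose that $f$ is fixed, continuous and positive on $\mathbf J$, that $h\to0$, and that $nh/\log n\to\infty$. Deheuvels [9], building on [10, 11], showed that $\mathcal D_n$ and $\mathcal D_n^*$ are then both equivalent in probability to $\bar d_n$. Hence $f_n\pm\mathcal D_n^*$ is a sharp band for $\mathbb Ef_n$. At the end of §2 of [9], he raises the question of replacing $\mathbb Ef_n$ by $f$, and notes that this calls for a negligible bias. That requirement excludes the bandwidths of optimal order. We ask how much bias can be tolerated if $\mathcal D_n^*$ may be replaced by an arbitrary statistic.

Fix $\beta>0$, $R>0$ and $0<a<A$, with $a|\mathbf J|<1$. Let $k$ be the largest integer strictly smaller than $\beta$, and set $\alpha=\beta/p$. Denote by $\mathcal F$ the class of all densities such that:

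$(F.1)$ $a\le f\le A$ on $\mathbf J$;

$(F.2)$ $f$ is $C^k$ on $\mathbf J$, and $|\partial_e^kf(x)-\partial_e^kf(y)|\le R|x-y|^{\beta-k}$ for all $x,y\in\mathbf J$ and all unit vectors $e$.

We impose the following conditions on the kernel. Examples are given in §3.5.

$(K.1)$ $K$ is Borel, bounded and compactly supported, $\int K=1$, and $\int\{K(t+z)-K(t)\}^2\,\mathrm dt\le C|z|$ for all $z$.

$(K.2)$ The class $\{K((x-\cdot)/g^{1/p}):x\in\mathbb R^p,\,g>0\}$ is of VC type. That is, its $L^2(Q)$ covering numbers at radius $\varepsilon\in(0,1)$ are at most $C\varepsilon^{-v}$, uniformly over probability measures $Q$.

$(K.3)$ $\int t^jK(t)\,\mathrm dt=0$ for all multi-indices $j$ of order $1,\ldots,k$.

By Taylor's formula, for $f\in\mathcal F$ and all small $g$,

$$\sup_{x\in\mathbf I}|b(x;g)|\le Bg^{\alpha},\qquad B=\frac{R\int|t|^\beta|K(t)|\,\mathrm dt}{\beta(\beta-1)\cdots(\beta-k+1)},\tag{4}$$

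where an empty product equals 1. The smallest value of $\bar d_n$ in the class, and the *bias-to-noise ratio*, are

$$d_n=\Big\{\frac{2a\|K\|_2^2L}{nh}\Big\}^{1/2},\qquad \tau_n=\frac{Bh^\alpha}{d_n}.\tag{5}$$

We assume that:

$(H.1)$ $n^{-c_1}\le h_n\le n^{-c_2}$ for large $n$, where $0<c_2\le c_1<1$;

$(H.2)$ $\tau_n\to\tau\in[0,\infty)$.

The bias is negligible when $\tau=0$. The case $\tau>0$ corresponds to $h_n\sim c(\log n/n)^{p/(2\beta+p)}$, which is the optimal order for the sup-norm loss.

Our first result locates $\mathcal T_n$. It is a moderate deviation computation of a familiar kind, and it serves for both the upper and the lower bounds below. Set $\varepsilon_n=(\log L)/L$ and

$$S_n(t)=\frac1h\sum_{\pm}\int_{\mathbf I}\exp\Big\{-\frac{(t\pm b(x))^2}{2\sigma^2(x)}\Big\}\mathrm dx .\tag{6}$$

**Theorem 1.1.** Assume $(K.1$–$3)$ and $(H.1$–$2)$, and let $\mathcal F_n=\{f\in\mathcal F:\sup_{\mathbf I}|b|\le d_n/3\}$. For large $n$ and all $f\in\mathcal F_n$, the equation $S_n(t)=1$ has a unique root $t_n=t_n(f)$ in $[d_n/2,\infty)$. There is a constant $C$ such that

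$$\bar d_n-C\varepsilon_nd_n\le t_n\le\bar d_n+\sup_{\mathbf I}|b|+C\varepsilon_nd_n,\tag{7}$$

$$\sup_{f\in\mathcal F_n}\mathbb P_f\big(|\mathcal T_n-t_n|>C\varepsilon_nd_n\big)\to0.\tag{8}$$

**Remark 1.2.** Two natural approaches to $\mathcal T_n$ fail for arbitrarily small $\tau>0$.

(i) One bootstrap misses the bias. Let $p=1$, $\beta=2$, $0<\tau<1/3$, and let $K$ be the Epanechnikov kernel. Suppose that $f\in\mathcal F$ is $C^2$, with $f''\ne0$ at a point where $f$ attains its maximum over $\mathbf I$. Then $|b|\ge cd_n$ near this point, for some $c>0$, so that $S_n(\bar d_n+cd_n/2)\to\infty$. By (8), $\mathcal T_n/\mathcal D_n^*$ stays away from 1.

(ii) No statistic estimates $\sup_{\mathbf I}|b|$ within $o_{\mathbb P}(d_n)$ uniformly over $\mathcal F$. The classical argument is recalled in §3.4.

## 2. CERTAINTY BANDS FOR THE DENSITY

The existing bands for $f$ handle the bias in several ways. It may be made negligible by undersmoothing (Bickel and Rosenblatt [2]), or removed with the help of additional smoothness (Cheng and Chen [6]). It may be replaced by its worst-case value (Knafl, Sacks and Ylvisaker [18], Armstrong and Kolesár [1]). One may restrict the class by self-similarity or separation conditions (Giné and Nickl [14], Hoffmann and Nickl [17], Bull [3], Chernozhukov, Chetverikov and Kato [7]). One may also require coverage at most points only (Hall and Horowitz [15], Cai, Low and Ma [5]). The lower bounds of Low [20] and of Genovese and Wasserman [12] show that an honest band cannot adapt its rate to $f$. To our knowledge, these results do not decide whether $\mathcal T_n$ can be estimated within a factor $1+o_{\mathbb P}(1)$, over a whole Hölder ball, when $\tau$ is small and positive.

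By a *statistic* we mean a function of $X_1,\ldots,X_n$ and of independent auxiliary random variables, such as bootstrap weights. Following the ratio form of Corollary 2.2 in [9], we call $f_n\pm\theta_n$ a *certainty band over $\mathcal F$* if, for every $\varepsilon>0$,

$$\sup_{f\in\mathcal F}\mathbb P_f\big(|\theta_n/\mathcal T_n-1|>\varepsilon\big)\to0.\tag{9}$$

We obtain such a band by estimating the integral (6) directly. Set

$$\alpha_1=\min(\alpha,1),\qquad q=9^{1/\alpha_1},\qquad M=\Big\lfloor\frac{L}{4\log q}\Big\rfloor,\qquad g_l=hq^{-l}\quad(l\ge0).$$

$(S.1)$ Let $\check f$ be the estimator (1), with the same $h$, computed from the first $n_1=\lfloor n/2\rfloor$ observations. Put

$$\hat\sigma^2(x)=\frac{\max\{\check f(x),1/n\}\|K\|_2^2}{nh},\qquad \hat d_n=\sqrt{2L}\,\sup_{\mathbf I}\hat\sigma.$$

$(S.2)$ Draw an independent Poisson variable $N$ with mean $\nu=n/3$, and set $Y_i=X_{n_1+i}$. For $\zeta\in\mathbb C$ and $\lambda\in\mathbb R$, define

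$$G_{x,\zeta}(y)=\frac1{\hat\sigma(x)}\sum_{l=1}^M\zeta^l\,(K_{g_{l-1}}-K_{g_l})(x-y),\tag{10}$$

$$\Phi_x(\zeta,\lambda)=e^{-\lambda^2/2}\,\mathbb E_\xi\prod_{i=1}^N\Big\{1+\frac{\lambda+\mathrm i\xi}{\nu}\,G_{x,\zeta}(Y_i)\Big\},\tag{11}$$

$$\hat\Psi_t(\zeta)=\frac1h\sum_\pm\int_{\mathbf I}\Phi_x\big(\zeta,\pm t/\hat\sigma(x)\big)\,\mathrm dx.\tag{12}$$

Here $\mathbb E_\xi$ integrates over a standard normal variable $\xi$ only. The function $\hat\Psi_t$ is a polynomial with real coefficients. Let $\hat S_n(t)$ be the sum of its coefficients of degrees $0,\ldots,M$.

$(S.3)$ Let $\hat\theta_n$ be the smallest point $t$ of the grid $\{(1+j/L)\hat d_n:j=0,\ldots,\lfloor L\rfloor\}$ for which $\hat S_n(t)\le1$. Set $\hat\theta_n=0$ if there is no such point, or if $N>n-n_1$.

This construction does not use $R$, $a$ or $A$.

**Theorem 2.1.** Assume $(K.1$–$3)$ and $(H.1$–$2)$, with $\tau\le\frac1{100}\min(1,\beta/p)$. Then, for some constant $C$,

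$$\sup_{f\in\mathcal F}\mathbb P_f\Big(\Big|\frac{\hat\theta_n}{\mathcal T_n}-1\Big|>C\,\frac{\log\log n}{\log n}\Big)\to0.\tag{13}$$

The converse involves the kernel only through the scale-invariant quantity

$$\Gamma(K)=\big(|\mathbb B|\,\|K\|_2^2\big)^{\beta/p}\int|t|^\beta|K(t)|\,\mathrm dt.$$

**Theorem 2.2.** There is a constant $C_k$, depending only on $k$, with the following property. Assume $(K.1$–$3)$ and $(H.1$–$2)$, with $\tau>C_k\Gamma(K)\beta/p$. Then there is an $\varepsilon>0$, depending only on $\beta/p$, such that every sequence of statistics $\theta_n$ satisfies

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\mathbb P_f\big(|\theta_n/\mathcal T_n-1|>\varepsilon\big)\ge\tfrac12.\tag{14}$$

Suppose further that $\beta$ is not an integer, or that the moments of $K$ of order $\beta$ also vanish. Then, for every sequence $\theta_n$, there is a single $f\in\mathcal F$ for which

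$$\limsup_{n\to\infty}\ \mathbb P_f\big(|\theta_n/\mathcal T_n-1|>\varepsilon\big)\ge\tfrac12.\tag{15}$$

By (15), the obstruction persists when consistency is required only for each fixed density, as it is in [9].

Now fix $h_n\sim c(\log n/n)^{p/(2\beta+p)}$ and let $R$ vary. The class $\mathcal F$ increases with $R$, and $\tau$ is proportional to $R$. The two theorems therefore give a threshold.

**Corollary 2.3.** In this setting, under $(K.1$–$3)$, there is a number $\tau^*$ such that certainty bands over $\mathcal F$ exist for $\tau<\tau^*$ and do not exist for $\tau>\tau^*$. It satisfies

$$\frac1{100}\min\Big(1,\frac\beta p\Big)\le\tau^*\le C_k\,\Gamma(K)\,\frac\beta p.\tag{16}$$

For the uniform and Epanechnikov kernels on $\mathbb B$, the ratio $\tau^*/(\beta/p)$ lies between two positive absolute constants, for all $0<\beta\le2$ and all $p\ge1$.

The next result shows that, when $\tau$ is a large multiple of $\beta/p$, one can do essentially no better than to add the bound (4) to the noise level. Part (ii) applies only when $p/\beta$ is large.

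**Theorem 2.4.** Let $0<\beta\le1$, let $K$ be the uniform density on $\mathbb B$, and assume $(H.1$–$2)$ with $\tau\le1/4$.

(i) The statistic $\theta_n^0=(1+L^{-1/2})\hat d_n+Bh^\alpha$ satisfies $\mathcal T_n\le\theta_n^0\le(1+\tau+o(1))\mathcal T_n$ with probability tending to 1, uniformly over $\mathcal F$.

(ii) Let $0<\varepsilon<1$ and $\tau\ge12000\,\varepsilon^{-3}\beta/p$. If $\inf_{f\in\mathcal F}\mathbb P_f(\mathcal T_n\le\theta_n)\to1$, then

$$\sup_{f\in\mathcal F}\mathbb P_f\big(\theta_n\ge\{1+(1-\varepsilon)\tau\}\mathcal T_n\big)\to1.$$

**Remark 2.5.** Theorem 2.1 is compatible with Remark 1.2(ii) because a small bias affects $\mathcal T_n$ only if it is present in many windows. Its contribution can then be recovered by averaging over $x$. The variable $\zeta$ in (10) weights the scales of the bias. For small $|\zeta|$, the fine scales are damped and $\hat\Psi_t(\zeta)$ has a small variance. The full bias corresponds to $\zeta=1$, which we reach by analytic continuation.

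Several ingredients come from elsewhere. Unbiased estimation of polynomial approximations, the imaginary Gaussian variable in (11), and priors with matching moments appear in Lepski, Nemirovski and Spokoiny [19]; see also [4, 16]. Chebyshev polynomials are used for the same purposes by Wu and Yang [22]. Extrapolation in an artificial parameter goes back at least to Cook and Stefanski [8], and complex-analytic control of the trade-off between bias and variance appears in Moitra and Saks [21].

**Remark 2.6.** The bandwidth which balances the two terms of $Bh^\alpha+d_n$ optimally has $\tau=p/(2\beta)$. Theorem 2.1 allows a fixed fraction of it, which is about $0.27$ when $p=1$ and $\beta=2$. Our constants are not optimized, and $\hat\theta_n$ is not intended for moderate samples. We do not determine the exact value of $\tau^*$ or the best rate in (13), and we do not treat regression.

## 3. PROOFS

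Below, $c$ and $C$ denote positive constants which may change from line to line. They do not depend on $n$, on $x$, or on $f\in\mathcal F$. All statements are made for large $n$. By $(H.1$–$2)$, we have $L\asymp\log n$, $d_n\le n^{-c}$ and $h^\alpha\le Cd_n$.

### 3.1. The total error: proof of Theorem 1.1

Put $\gamma=\min(\beta,1)$. For $f\in\mathcal F$,

$$|f(x)-f(y)|\le C|x-y|^\gamma\ \text{ on }\mathbf J,\qquad |b(x)-b(y)|\le Cd_n\Big(\frac{|x-y|}{h^{1/p}}\Big)^\gamma\ \text{ on }\mathbf I.\tag{17}$$

For $\beta\le1$, both bounds are immediate. For $\beta>1$, the first follows by interpolation between $(F.1)$ and $(F.2)$. The second follows from $|\nabla b|\le Ch^{(\beta-1)/p}$, which is (4) applied to the first derivatives of $f$. The first bound in (17) also gives, uniformly in $x\in\mathbf I$ and $0<g\le h$,

$$\int K_g(x-y)^2f(y)\,\mathrm dy=(1+O(n^{-c}))\,n\sigma^2(x)\,\frac hg.\tag{18}$$

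We use the following inequality (Giné and Guillou [13], Theorem 2.1).

**Fact 3.1.** Let $\mathcal G$ be a measurable class of VC type whose members satisfy $|\phi|\le U$ and $\mathbb E\phi(X_1)^2\le s^2\le U^2$. Then, with $C$ depending only on $U$ and on the constants in the covering bound,

$$\mathbb E\sup_{\phi\in\mathcal G}\Big|\sum_{i=1}^n\{\phi(X_i)-\mathbb E\phi(X_i)\}\Big|\le C\Big\{\sqrt{ns^2\log(C/s)}+\log(C/s)\Big\}.$$

Our classes are indexed by Euclidean parameters and are jointly Borel, so they are measurable in the required sense.

*Step 1: the root.* Let $f\in\mathcal F_n$. For $t\ge d_n/2$ we have $t\pm b\ge d_n/6$. Moreover, $d_n^2\le2L\sigma^2\le(A/a)d_n^2$. Therefore, with $c_0=a/(3A)$,

$$S_n(t+sd_n)\le e^{-c_0Ls}S_n(t)\qquad(t\ge d_n/2,\ s\ge0).\tag{19}$$

Since $S_n(d_n/2)\ge|\mathbf I|h^{-3/4}>1$, the root exists and is unique.

By (17), $\bar d_n^2/(2\sigma^2)\le L+C$ within distance $L^{-1/\gamma}$ of a maximizer of $f$ over $\mathbf I$. Hence $S_n(\bar d_n)\ge cL^{-p/\gamma}$. Also $S_n(\bar d_n+\sup_{\mathbf I}|b|)\le2|\mathbf I|$. Together with (19), these bounds prove (7).

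*Step 2: tails at one point.* Let $\Delta=f_n-\mathbb Ef_n$. Bernstein's inequality and (18) give, for $0\le y\le Cd_n$,

$$\mathbb P(\pm\Delta(x)>y)\le2\exp\{-y^2/(2\sigma^2(x))\}.\tag{20}$$

Define $\tilde\Delta$ in the same way, but with the sum in (1) running up to an independent Poisson variable $N'$ of mean $n$. We claim that, in the same range,

$$\mathbb P(\pm\tilde\Delta(x)>y)\ge cL^{-1/2}\exp\{-y^2/(2\sigma^2(x))\}.\tag{21}$$

Let $W$ be $\pm\tilde\Delta(x)$ divided by its standard deviation. It is a compensated Poisson integral whose integrand is $O(n^{-c})$. For $0\le u\le C\sqrt L$, we thus have $\psi(u):=\log\mathbb Ee^{uW}=u^2/2+o(1)$.

Under the tilted law $\tilde{\mathbb P}=e^{uW-\psi(u)}\mathbb P$, the point process is again Poisson, and $W$ has mean $u+O(n^{-c})$ and variance $1+O(n^{-c})$. The Berry–Esseen bound extends to Poisson integrals by infinite divisibility, and here it is $O(n^{-c})$. It follows that

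$$\mathbb P(W>u)\ge e^{\psi(u)-u^2-uL^{-1/2}}\,\tilde{\mathbb P}\big(u<W\le u+L^{-1/2}\big)\ge cL^{-1/2}e^{-u^2/2}.$$

By (18), this is (21).

*Step 3: discretization.* Let $\omega=L^{-6/\gamma}$. Partition $\mathbf I$ into congruent rectangles with sides between $\omega h^{1/p}/2$ and $\omega h^{1/p}$, and let $\mathcal X$ be the set of their centers. By (17), $b$ varies by $O(d_nL^{-6})$ on each rectangle. For $0\le t\le Cd_n$, the integrands in (6) therefore vary there by a factor $1+o(1)$. Thus

$$\sum_{x\in\mathcal X}\sum_\pm\exp\Big\{-\frac{(t\pm b(x))^2}{2\sigma^2(x)}\Big\}\asymp\omega^{-p}S_n(t).\tag{22}$$

Consider the functions $K((x-\cdot)/h^{1/p})-K((y-\cdot)/h^{1/p})$, with $x,y\in\mathbf I$ and $|x-y|\le\sqrt p\,\omega h^{1/p}$. They form a class of VC type, and their second moments are at most $C\omega h$ by $(K.1)$. Fact 3.1 gives

$$\mathbb E\sup|\Delta(x)-\Delta(y)|\le C(\sqrt\omega\,d_n+d_n^2)=o(d_n/L).$$

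It therefore suffices to prove (8) for $\mathcal T_n'=\max_{\mathcal X}|\Delta+b|$.

*Step 4: conclusion.* Take $t=t_n+C'\varepsilon_nd_n$. By (19), (20) and (22), $\mathbb P(\mathcal T_n'>t)\le C\omega^{-p}L^{-c_0C'}$, which tends to 0 for large $C'$.

Next take $t=t_n-C'\varepsilon_nd_n$. Then $t\ge d_n/2$ by (7), and $S_n(t)\ge L^{c_0C'}$ by (19). Split $\mathcal X$ into $O(\omega^{-p})$ subsets, in each of which the functions $K_h(x-\cdot)$ have disjoint supports. One subset contributes at least $cS_n(t)$ to (22), and the variables $\tilde\Delta(x)$ are independent over it. Since $\mathbb P(N'=n)\ge c/\sqrt n$, (21) yields

$$\mathbb P(\mathcal T_n'\le t)\le C\sqrt n\,\exp\{-cL^{c_0C'-1/2}\}.$$

This also tends to 0 for large $C'$. $\square$

### 3.2. Extrapolation: proof of Theorem 2.1

Here $\mathcal F_n=\mathcal F$ for large $n$. Fact 3.1 and (4) give $\mathbb E\sup_{\mathbf I}|\check f-f|\le Cd_n$. Hence

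$$\sup_{\mathbf I}|\hat\sigma^2/\sigma^2-1|\le L^{-2}\tag{23}$$

with probability tending to 1, uniformly over $\mathcal F$. We condition on the first $n_1$ observations and assume (23). The event $N>n-n_1$ has vanishing probability, so we may compute with the infinite sequence $Y_1,Y_2,\ldots$. Then $Y_1,\ldots,Y_N$ is a Poisson process with intensity $\nu f$. For any bounded complex function $\phi$,

$$\mathbb E\prod_{i\le N}\{1+\phi(Y_i)\}=\exp\Big\{\nu\int\phi f\Big\}.\tag{24}$$

Fix a grid point $t$, and write $\lambda=\pm t/\hat\sigma(x)$. Since $t\ge\hat d_n$, we have $|\lambda|=y\sqrt{2L}$ with $y\ge1$.

*Step 1: the mean.* Define

$$w_x(\zeta)=\frac1{\hat\sigma(x)}\sum_{l=1}^\infty\zeta^l\{b(x;g_{l-1})-b(x;g_l)\},$$

and let $w_x^M(\zeta)=\int G_{x,\zeta}f$ be the sum of its first $M$ terms. Since $q^\alpha\ge9$, (4) gives $|b(x;g_l)|\le\tau_nd_n9^{-l}$. Thus $w_x$ is analytic in $|\zeta|<9$, and $w_x(1)=b(x)/\hat\sigma(x)$. Moreover,

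$$\max\{|w_x(\zeta)|,|w_x^M(\zeta)|\}\le(1+o(1))\,\tau_n\sqrt{2L}\;\frac{10|\zeta|}{9-|\zeta|}.\tag{25}$$

By (24),

$$\mathbb E\Phi_x(\zeta,\lambda)=e^{-\lambda^2/2}\,\mathbb E_\xi e^{(\lambda+\mathrm i\xi)w_x^M(\zeta)}=\exp\big\{-\tfrac12(\lambda-w_x^M(\zeta))^2\big\}.$$

The functions $w_x$ and $w_x^M$ agree up to order $M$ at the origin. Hence $\mathbb E\hat S_n(t)$ is the sum of the Taylor coefficients of degrees $0,\ldots,M$ of

$$\Psi_t(\zeta)=\frac1h\sum_\pm\int_{\mathbf I}\exp\Big\{-\frac12\Big(\frac t{\hat\sigma(x)}\pm w_x(\zeta)\Big)^2\Big\}\mathrm dx.$$

By (23), $\Psi_t(1)=(1+O(1/L))S_n(t)$.

*Step 2: the truncation error, on the circle $|\zeta|=3$.* Since $\tau\le\alpha_1/100$, (25) gives $|w_x(\zeta)|\le U\sqrt{2L}$ with $U=0.055\,\alpha_1$. Therefore

$$|\Psi_t(\zeta)|\le2|\mathbf I|\sup_{y\ge1}e^{L(1-y^2+2yU+U^2)}=2|\mathbf I|e^{L(2U+U^2)}\le2|\mathbf I|e^{0.114\,\alpha_1L}.$$

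The choice of $M$ gives $3^{-M}\le3e^{-\alpha_1L/8}$. Summing Cauchy's inequalities over the degrees above $M$, we obtain

$$|\mathbb E\hat S_n(t)-\Psi_t(1)|\le C\,3^{-M}e^{0.114\,\alpha_1L}\le Ch^{\alpha_1/100}.\tag{26}$$

*Step 3: the variance, on the circle $|\zeta|=q^{-3/2}$.* Here $|\zeta|\le1/27$. By (25), $w=w_x^M(\zeta)$ satisfies $|w|\le V\sqrt{2L}$ with $V=0.001$. Put $s^2=\nu^{-1}\int|G_{x,\zeta}|^2f$. The triangle inequality, (18), (23) and $q\ge9$ give

$$s\le(1+o(1))\sqrt3\,\sum_{l\ge1}q^{-3l/2}\big(q^{(l-1)/2}+q^{l/2}\big)\le(1+o(1))\sqrt3\cdot\frac43\cdot\frac18 .$$

Hence $s^2\le0.09$. For $z\in\mathbb C$, (24) gives

$$\mathbb E\Big|\prod_{i\le N}\Big\{1+\frac z\nu G_{x,\zeta}(Y_i)\Big\}\Big|^2=\exp\{2\,\mathrm{Re}(zw)+|z|^2s^2\}.$$

We take $z=\lambda+\mathrm i\xi$, apply Jensen's inequality to $\mathbb E_\xi$, and use $2|\xi w|\le\xi^2/4+4|w|^2$. This yields

$$\mathbb E|\Phi_x(\zeta,\lambda)|^2\le\mathbb E_\xi e^{0.34\,\xi^2}\cdot\exp\{2L(-0.91\,y^2+2yV+4V^2)\}\le Ch^{1.8}.$$

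The variable $\Phi_x$ depends only on the Poisson points within distance $Ch^{1/p}$ of $x$. Thus $\Phi_x$ and $\Phi_{x'}$ are independent, except for a set of pairs $(x,x')\in\mathbf I^2$ of measure $O(h)$. Consequently,

$$\mathbb E|\hat\Psi_t(\zeta)-\mathbb E\hat\Psi_t(\zeta)|^2\le Ch^{-2}\cdot h\cdot h^{1.8}=Ch^{0.8}.$$

By Cauchy's formula and Minkowski's inequality, the coefficient of degree $j$ of $\hat\Psi_t$ has standard deviation at most $Cq^{3j/2}h^{0.4}$. Since $q^{3M/2}\le h^{-3/8}$, we get

$$\{\mathrm{Var}\,\hat S_n(t)\}^{1/2}\le Ch^{1/40}.\tag{27}$$

*Step 4: conclusion.* The grid has at most $L+1$ points. By (26) and (27), with probability tending to 1, we have $|\hat S_n(t)-\Psi_t(1)|\le1/4$ at all of them. On this event, (19) shows that $\hat S_n(t)>1$ at the grid points below $t_n-Cd_n/L$, and that $\hat S_n(t)\le1$ at those above $t_n+Cd_n/L$.

The mesh of the grid is $O(d_n/L)$. By (7) and (23), its first point is at most $t_n+C\varepsilon_nd_n$, and its last point exceeds $t_n+d_n/2$. Hence $|\hat\theta_n-t_n|\le C\varepsilon_nd_n$, and (13) follows from (8). $\square$

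### 3.3. Indistinguishable densities

Fix $\mu>0$ and $0<\delta\le1/10$. Let $\varphi$ be continuous and compactly supported, with $\int\varphi=0$ and $\varphi(0)=\sup|\varphi|=1$. Let $\kappa\ge\|K\|_2^2\|\varphi\|_2^2$, so that $|K*\varphi|\le\sqrt\kappa$.

We call a fixed density $f_0$ a *base* if it equals a constant $a'$ on some cube $\mathbf I'\subset\mathbf I$, if its bias is $o(d_n)$ uniformly on $\mathbf I$, and if

$$a<\inf_{\mathbf J}f_0\le\sup_{\mathbf J}f_0<\min\{A,(1+\delta\mu)a\}.\tag{28}$$

Since $a|\mathbf J|<1$, there are bases which are constant on $\mathbf J$.

Place in $\mathbf I'$ a number $m\asymp1/h$ of disjoint cubes $Q_j$, with centers $x_j$ and side $\rho h^{1/p}$. Here $\rho$ is any constant so large that $\varphi$ and $K*\varphi$ vanish outside $(-\rho/2,\rho/2)^p$. For $u\in[-1,1]^m$, set

$$f_u(x)=f_0(x)+\mu d_n\sum_{j=1}^mu_j\,\varphi\Big(\frac{x-x_j}{h^{1/p}}\Big).\tag{29}$$

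For large $n$, these are densities satisfying (28). In this subsection we assume that they also satisfy $(F.2)$, which will be checked in each application. The bias of $f_u$ is

$$b(x)=\mu d_n\sum_{j=1}^mu_j\,(K*\varphi-\varphi)\Big(\frac{x-x_j}{h^{1/p}}\Big)+o(d_n),\tag{30}$$

where the summands have disjoint supports. We shall need the quantity

$$\Lambda:=\frac{n\mu^2d_n^2h\|\varphi\|_2^2}{a'}\le2\mu^2\kappa L.\tag{31}$$

Two sequences of priors $\Pi_0,\Pi_1$ on $u$ are called *indistinguishable* if the total variation distance between the resulting marginal laws of $(X_1,\ldots,X_n)$ tends to 0. The first lemma is classical.

**Lemma 3.2.** Suppose that $2\mu^2\kappa<1$. Let $\Pi_0$ be the point mass at 0, and let $\Pi_1$ be uniform on the $m$ coordinate vectors. These priors are indistinguishable. Under $\Pi_1$, both $\sup_{\mathbf I}|b|$ and $\mathcal T_n$ are at least $(1-\sqrt\kappa-o_{\mathbb P}(1))\mu d_n$.

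*Proof.* The $\chi^2$ divergence between the two marginal laws equals $m^{-1}\{(1+\Lambda/n)^n-1\}$, which tends to 0 by (31). For the last assertion, evaluate (30) at the selected center $x_j$, and note that the variance of $f_n(x_j)$ is $O(d_n^2/L)$. $\square$

A single bump changes $\mathcal T_n$ only when its bias is of the size of $d_n$. To reach ratios as small as $\beta/p$, we hide a large number of bumps among still more numerous smaller ones.

**Lemma 3.3.** Suppose that $\mu\le1/4$ and $\kappa\le\exp\{-5/(\delta^2\mu)\}$. There are indistinguishable priors such that, with probability tending to 1,

$$\mathcal T_n\le(1+2\delta\mu)d_n\ \text{ under }\Pi_0,\qquad \mathcal T_n\ge(1+\mu-3\delta\mu)d_n\ \text{ under }\Pi_1.\tag{32}$$

*Proof. Step 1: the priors.* Let $r=\lfloor\delta^2\mu L\rfloor$ and $z_s=\delta\cos(s\pi/r)$ for $s=0,\ldots,r$. Let $\ell_s$ be the Lagrange polynomials for these nodes. The sign of $\ell_s(1)$ is $(-1)^s$, and the Chebyshev polynomial $P_r$ satisfies $P_r(z_s/\delta)=(-1)^s$. Therefore

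$$\sum_s|\ell_s(1)|=P_r(1/\delta)\le(2/\delta)^r.$$

Consider the signed measure with mass 1 at the point 1 and mass $-\ell_s(1)$ at each $z_s$. It annihilates all polynomials of degree at most $r$. In particular, its negative and positive parts have the same mass, which is at most $(2/\delta)^r$. Normalize them to probability measures $\pi_0$ and $\pi_1$, respectively.

The moments of $\pi_0$ and $\pi_1$ agree up to order $r$, and $\pi_0$ is carried by $[-\delta,\delta]$. Since $\delta\log(2/\delta)\le1/3$,

$$\pi_1(\{1\})\ge(\delta/2)^r\ge h^{\delta\mu/3}.\tag{33}$$

We take $\Pi_0=\pi_0^{\otimes m}$ and $\Pi_1=\pi_1^{\otimes m}$.

*Step 2: the distance.* Label each observation by the cube $Q_j$ in which it falls, if any. Since $\int\varphi=0$, the law of the labels does not depend on $u$. Given the labels, the groups of observations in different cubes are independent under either prior. The observations outside the cubes are independent of these groups and have the same law under both priors.

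Let $N_j$ be the number of observations in $Q_j$, and put $\phi(y)=\mu d_n\varphi((y-x_j)/h^{1/p})/a'$. With respect to the uniform law on $Q_j^{N_j}$, the conditional density of this group is

$$\int\prod_{i\le N_j}\{1+z\phi(y_i)\}\,\pi(\mathrm dz)=\sum_{s\ge0}\Big(\int z^s\pi(\mathrm dz)\Big)\,e_s\big(\phi(y_1),\ldots,\phi(y_{N_j})\big),$$

where $\pi$ is $\pi_0$ or $\pi_1$, and $e_s$ is the elementary symmetric polynomial of degree $s$.

Under the uniform law, $\phi$ is centered; let $v_0$ be its variance. The $e_s$ are then orthogonal, with squared norms $\binom{N_j}sv_0^s$. The moments of $\pi_0$ and $\pi_1$ differ by at most 2. So the squared total variation distance for this group is at most $\sum_{s>r}\binom{N_j}sv_0^s$. Since $N_j$ is binomial with $v_0\,\mathbb EN_j=\Lambda$, the expectation of this sum is at most $\sum_{s>r}\Lambda^s/s!$.

Put $Z=1/(\delta^2\mu)$. For $s>r$ we have $s\ge L/Z$, and (31) gives

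$$e\Lambda/s\le2e\mu^2Z\kappa\le Ze^{-5Z}\le e^{-4Z}.$$

Hence $\sum_{s>r}\Lambda^s/s!\le\sum_{s>r}e^{-4Zs}\le2h^4$. Adding the distances over the cubes and averaging over the labels, we bound the total distance by $\sqrt2\,mh^2$, which tends to 0.

*Step 3: the errors.* We have $\sqrt\kappa\le\delta/2$. By (30) and $\mu\le1/4$, all the $f_u$ belong to $\mathcal F_n$, so Theorem 1.1 applies to them.

Under $\Pi_0$, (28) and (30) give $\bar d_n\le(1+\delta\mu/2)d_n$ and $\sup_{\mathbf I}|b|\le(1.05\,\delta\mu+o(1))d_n$. The first part of (32) follows from (7) and (8).

Under $\Pi_1$, (33) shows that at least $h^{-1+\delta\mu/2}$ of the $u_j$ equal 1, with probability tending to 1. Around each corresponding center, $|b|\ge(1-\delta)\mu d_n$ on a set of volume $ch$. For $t=(1+\mu-2\delta\mu)d_n$, we deduce that

$$S_n(t)\ge c\,h^{-1+\delta\mu/2}\,e^{-L(1-\delta\mu)^2}\ge c\,h^{-\delta\mu/2}>1.$$

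Hence $t_n\ge t$, and (8) gives the second part of (32). $\square$

### 3.4. The lower bounds: proofs of Theorems 2.2 and 2.4

*Smooth bumps.* Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and let $\varphi_0(x)=\chi(|x|^2)$. For unit vectors $e$ and $e'$, the derivatives $\partial_e^k\varphi_0$ and $\partial_{e'}\partial_e^k\varphi_0$ are bounded by constants depending only on $k$. Hence $\varphi_0$ satisfies $(F.2)$ on $\mathbb R^p$ with a constant $H_k/2$ depending only on $k$. It follows that a sum of bumps with disjoint supports,

$$\sum_jc_j\,s_j^\beta\,\varphi_0\big((x-y_j)/s_j\big),\qquad|c_j|\le R/H_k,\tag{34}$$

satisfies $(F.2)$, because any two points meet at most two bumps. The same holds for infinite sums with $s_j\to0$, which converge in $C^k$.

Given $\kappa$, define $\eta$ by $2|\mathbb B|\|K\|_2^2\eta^p=\kappa$, and take

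$$\varphi(x)=\varphi_0(x/\eta)-\varphi_0((x-z)/\eta),\qquad|z|\ge3\eta.\tag{35}$$

Then $\|K\|_2^2\|\varphi\|_2^2\le\kappa$. The perturbation in (29) has the form (34) provided that $\mu d_n\le(R/H_k)\eta^\beta h^\alpha$. Since $B\le R\int|t|^\beta|K(t)|\,\mathrm dt$, this holds for large $n$ whenever

$$\tau>\mu\,(2/\kappa)^\alpha H_k\,\Gamma(K).\tag{36}$$

In particular, for any $\tau>0$ we may take a base which is constant on $\mathbf J$, $\kappa=1/25$, and $\mu$ small. Lemma 3.2 then proves Remark 1.2(ii).

*Proof of (14).* Set $C_k=6000\cdot50^{k+1}H_k$ and $\delta=1/10$, and choose a base which is constant on $\mathbf J$. We distinguish two cases.

- If $\alpha\le1/2000$, take $\mu=500\alpha$ and $\kappa=e^{-1/\alpha}$. Put $y_0=1+\mu/5$ and $y_1=1+7\mu/10$.
- If $\alpha>1/2000$, take $\mu=3$ and $\kappa=1/25$. Put $y_0=1.2$ and $y_1=2$.

Since $\alpha\le k+1$, in both cases $\mu(2/\kappa)^\alpha H_k\le C_k\alpha$, and so (36) holds. In the first case we apply Lemma 3.3. In the second we apply Lemma 3.2, together with Theorem 1.1 for $f_0$. Either way, we obtain indistinguishable priors such that, with probability tending to 1, $\mathcal T_n\le y_0d_n$ under $\Pi_0$ and $\mathcal T_n\ge y_1d_n$ under $\Pi_1$.

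Choose $\varepsilon>0$ with $(1+2\varepsilon)y_0<(1-2\varepsilon)y_1$, and let

$$\mathcal A_n=\big\{|\theta_n-\mathcal T_n|>2\varepsilon\max(\mathcal T_n,d_n)\big\}.$$

Outside $\mathcal A_n$, and up to events of vanishing probability, the observable event $\{\theta_n\le(1+2\varepsilon)y_0d_n\}$ occurs under $\Pi_0$ and fails under $\Pi_1$. By indistinguishability, the probabilities of $\mathcal A_n$ under the two priors add up to at least $1-o(1)$. Thus

$$\sup_u\mathbb P_{f_u}(\mathcal A_n)\ge\tfrac12-o(1),\tag{37}$$

which implies (14).

*Proof of (15).* The moments of $K$ now vanish up to order $\lfloor\beta\rfloor$. A fixed density which is $C^\infty$ on $\mathbf J$ therefore has bias $o(h^\alpha)=o(d_n)$ on $\mathbf I$.

Choose disjoint cubes $\mathbf I_1,\mathbf I_2,\ldots$ in $\mathbf I$, and start from a base $f^{(0)}$ equal to $a'$ on $\mathbf J$. Suppose that $f^{(i-1)}$ satisfies (28), and differs from $f^{(0)}$ by a finite sum (34) supported in $\mathbf I_1\cup\dots\cup\mathbf I_{i-1}$. Then $f^{(i-1)}$ is a base with $\mathbf I'=\mathbf I_i$. Its perturbations (29) satisfy $(F.2)$ by (34), and (37) holds for them.

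We may thus choose a sample size $n(i)$ and a perturbation $f^{(i)}$, still satisfying (28), such that $\mathbb P_{f^{(i)}}(\mathcal A_{n(i)})\ge1/2-1/i$. With $n(0)=1$, we also require that $n(i)>n(i-1)$ and $\mu d_{n(i)}\le n(i-1)^{-2}$.

The limit $f$ of the $f^{(i)}$ belongs to $\mathcal F$, and $\sup|f-f^{(i)}|\le n(i)^{-2}$. Replacing $f^{(i)}$ by $f$ changes the law of the first $n(i)$ observations by $O(1/n(i))$ in total variation. It changes $\mathcal T_{n(i)}$ by at most $n(i)^{-2}=o(d_{n(i)})$. This proves (15). $\square$

*Proof of Theorem 2.4.* Since $\tau\le1/4$, we have $\mathcal F_n=\mathcal F$ for large $n$. Part (i) follows from (7), (8) and (23), the last of which holds for any finite $\tau$.

For (ii), set $\delta=\varepsilon/10$, $\mu=(1-\delta)\tau$ and $\eta^\beta=1-\delta/2$. Take a base which is constant on $\mathbf J$, and use (35) with $\varphi_0(x)=(1-|x|^\beta)_+$. Since $B\le R$, each bump in (29) has Hölder constant at most

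$$\frac{\mu d_n}{\eta^\beta h^\alpha}=\frac{\mu B}{\eta^\beta\tau_n}\le R$$

for large $n$. Choose $|z|$ and $\rho$ so large that the supports of distinct bumps are at least $2^{1/\beta}\eta h^{1/p}$ apart. If $x$ and $y$ lie in distinct supports, then $|f_u(x)-f_u(y)|\le2\mu d_n\le R|x-y|^\beta$. Hence all the $f_u$ satisfy $(F.2)$.

We may take $\kappa=2\eta^p\le2e^{-\delta/(2\alpha)}$. The assumption on $\tau$ reads $\tau\ge12\alpha/\delta^3$, so that

$$\frac\delta{2\alpha}\ge\frac6{\delta^2\tau}\ge\log2+\frac5{\delta^2\mu}.$$

Thus Lemma 3.3 applies. By the coverage assumption and (32), $\theta_n\ge(1+\mu-3\delta\mu)d_n$ with probability tending to 1 under $\Pi_1$. By indistinguishability, the same is true under $\Pi_0$. Hence, under $\Pi_0$ and with probability tending to 1,

$$\frac{\theta_n}{\mathcal T_n}\ge\frac{1+\mu-3\delta\mu}{1+2\delta\mu}\ge1+(1-6\delta)\mu\ge1+(1-\varepsilon)\tau.\qquad\square$$

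### 3.5. Examples of kernels

The uniform and Epanechnikov kernels on $\mathbb B$ satisfy $(K.1)$. So do the product kernels $\prod_jK_0(t_j)$, where $K_0$ is an even, compactly supported probability density of bounded variation on $\mathbb R$. All of these satisfy $(K.2)$; see §3.2 of [9]. By symmetry, they satisfy $(K.3)$ for $\beta\le2$, and the additional condition of Theorem 2.2 for $\beta<2$.

The two spherical kernels are bounded by $(p+2)/(2|\mathbb B|)\le2^p/|\mathbb B|$. Hence $\Gamma(K)\le2^\beta$, which gives the last assertion of Corollary 2.3. For a product kernel and $\beta\le2$, Jensen's inequality and $|\mathbb B|\le(2\pi e/p)^{p/2}$ yield

$$\Gamma(K)\le\Big\{2\pi e\,\|K_0\|_2^4\int t^2K_0(t)\,\mathrm dt\Big\}^{\beta/2}.$$

So $\tau^*$ has the exact order $\beta/p$ in this case too, with constants depending only on $K_0$.

## REFERENCES

[1] T. B. Armstrong and M. Kolesár: Simple and honest confidence intervals in nonparametric regression. Quant. Econ. *11* (2020), 1–39.

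[2] P. J. Bickel and M. Rosenblatt: On some global measures of the deviations of density function estimates. Ann. Statist. *1* (1973), 1071–1095.

[3] A. D. Bull: Honest adaptive confidence bands and self-similar functions. Electron. J. Stat. *6* (2012), 1490–1516.

[4] T. T. Cai and M. G. Low: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. *39* (2011), 1012–1041.

[5] T. T. Cai, M. G. Low, and Z. Ma: Adaptive confidence bands for nonparametric regression functions. J. Amer. Statist. Assoc. *109* (2014), 1054–1070.

[6] G. Cheng and Y.-C. Chen: Nonparametric inference via bootstrapping the debiased estimator. Electron. J. Stat. *13* (2019), 2194–2256.

[7] V. Chernozhukov, D. Chetverikov, and K. Kato: Anti-concentration and honest, adaptive confidence bands. Ann. Statist. *42* (2014), 1787–1818.

[8] J. R. Cook and L. A. Stefanski: Simulation-extrapolation estimation in parametric measurement error models. J. Amer. Statist. Assoc. *89* (1994), 1314–1328.

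[9] P. Deheuvels: One bootstrap suffices to generate sharp uniform bounds in functional estimation. Kybernetika *47* (2011), 855–865.

[10] P. Deheuvels and G. Derzko: Asymptotic certainty bands for kernel density estimators based upon a bootstrap resampling scheme. In: Statistical Models and Methods for Biomedical and Technical Systems, Birkhäuser, Boston 2008, pp. 171–186.

[11] P. Deheuvels and D. M. Mason: General asymptotic confidence bands based on kernel-type function estimators. Statist. Infer. Stoch. Processes *7* (2004), 225–277.

[12] C. Genovese and L. Wasserman: Adaptive confidence bands. Ann. Statist. *36* (2008), 875–905.

[13] E. Giné and A. Guillou: Rates of strong uniform consistency for multivariate kernel density estimators. Ann. Inst. H. Poincaré Probab. Statist. *38* (2002), 907–921.

[14] E. Giné and R. Nickl: Confidence bands in density estimation. Ann. Statist. *38* (2010), 1122–1170.

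[15] P. Hall and J. Horowitz: A simple bootstrap method for constructing nonparametric confidence bands for functions. Ann. Statist. *41* (2013), 1892–1921.

[16] Y. Han, J. Jiao, and R. Mukherjee: On estimation of $L_r$-norms in Gaussian white noise models. Probab. Theory Related Fields *177* (2020), 1243–1294.

[17] M. Hoffmann and R. Nickl: On adaptive inference and confidence bands. Ann. Statist. *39* (2011), 2383–2409.

[18] G. Knafl, J. Sacks, and D. Ylvisaker: Confidence bands for regression functions. J. Amer. Statist. Assoc. *80* (1985), 683–691.

[19] O. Lepski, A. Nemirovski, and V. Spokoiny: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields *113* (1999), 221–253.

[20] M. G. Low: On nonparametric confidence intervals. Ann. Statist. *25* (1997), 2547–2554.

[21] A. Moitra and M. Saks: A polynomial time algorithm for lossy population recovery. In: Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013, pp. 110–116.

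[22] Y. Wu and P. Yang: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. *47* (2019), 857–883.
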